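# The Price of Strong Regret When the Arms of a Restless Bandit Are IID

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandits with iid rewards are a special case of uncontrolled restless bandits. An algorithm with small strong regret, that is, regret against the optimal dynamic policy, is therefore subject to the Lai–Robbins bound on them. We show that it cannot attain this bound. We find the optimal coefficient of $\log T$ on every iid instance with a unique best arm, and give one algorithm that attains it on all of them. For an arm with reward law $Q$ and a small gap, the required number of plays exceeds the Lai–Robbins number by the factor $1+\max_B Q(B)(1-Q(B))\le 5/4$. A Bernoulli arm with a small mean $p$ must be played about $\log T/(2p\log(1/p))$ times, so a worse arm can need more exploration. If the player must allow for Markov chains of order $m$, the small-gap factor is $\Theta(\sqrt m)$, although such chains have exponentially many parameters.

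## I. Introduction

An uncontrolled restless bandit problem (URBP) has $K$ independent finite Markov chains, called arms, which move whether or not they are played. At each step a player picks one arm, sees its state, and receives that state as a reward. A player who knows the transition probabilities can beat every single arm by timing its plays. The *strong regret* of a learner is its loss relative to such a player.

Tekin and Liu [1] gave logarithmic and near-logarithmic bounds on the strong regret. They also noted that iid arms form a special case, so that the lower bound of Lai and Robbins [2] applies. We ask whether that bound is the right one. *If the arms happen to be iid, how much does the player pay for having been prepared for restless ones?*

A classical learner can discard an arm once it knows that the mean is too low. A learner with small strong regret must also know that no way of timing the arm makes it profitable. It can choose the timing of its own observations to check this. We determine the cost of the check, for the first-order chains of [1] and for chains of any known order $m$.

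1. On an iid instance with a unique best arm, the optimal regret is $(C_m+o(1))\log T$, with $C_m$ given by (4). The algorithm that attains it also has near-logarithmic regret whenever a finite-state policy is optimal (Theorems 1 and 2).
2. The constant $C_1$ is strictly larger than the Lai–Robbins constant, unless the latter is zero. For each arm the ratio tends to an explicit number in $(1,5/4]$ as the gap shrinks. It tends to infinity as rewards become rare (Theorem 3).
3. For order $m$, the small-gap ratio lies between $c(Q)\sqrt m$ and $2\sqrt m+1$ (Theorem 4). At a fixed gap, it grows exponentially in $m$ (Theorem 5).

Section II reviews earlier work and Section III sets up the problem. Section IV proves the lower bound. Sections V and VI present and analyze the algorithm. Sections VII and VIII evaluate the constant, and Section IX concludes.

## II. Related Work

The optimal constant for iid bandits is due to Lai and Robbins [2] and, for general reward laws on a finite set, to Burnetas and Katehakis [3]. For strong regret, Ortner et al. [4] obtained $\tilde O(\sqrt T)$ on general URBPs. Dai et al. [5] obtained near-logarithmic regret when a known finite list contains an optimal policy. More recently, Barak et al. [6] proved logarithmic regret against the myopic policy. Hira et al. [7] proved a superlogarithmic lower bound for rarely switching algorithms, with hidden states and a static benchmark. We know of no earlier result that identifies the optimal logarithmic coefficient under a strong regret requirement.

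Our constant has the max–min form of Chernoff [8] and Graves and Lai [9]. Karthik et al. [10] use such a form, with observation delays as design variables, to identify the restless arm with the best mean. Here the alternatives are arms that can be profitably timed, and the designs are arbitrary adaptive timing rules. The change of measure follows [11]. Testing a candidate and falling back on a safe procedure is familiar from [12], and preferring the first acceptable item of a countable list goes back to Cover [13].

The reward per play of a single arm underlies Whittle's relaxation [14]. Grünewälder and Khaleghi [15] bound the bias caused by adaptive timing in terms of mixing coefficients.

The closest precedent for Theorem 4 is the work of Benjamini, Schramm and Wilson [16] on Boolean functions that can be evaluated while reading each bit rarely. They use collisions of two runs for one bound and coalescing paths for the other, and we adapt both ideas. A plain count of collisions gives only $m+1$ in our problem. Their construction also gives each bit a fixed address, which a time-homogeneous chain cannot do. We use a translation-invariant construction based on the Kruskal count [17], which also underlies Pollard's kangaroo method [18].

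## III. Problem Formulation and Preliminaries

### A. Problem formulation and notation

Arm $k$ has a finite state space $S^k\subset[0,1]$. Fix $m\ge1$. A *kernel* on $S$ is a family of strictly positive laws $P(\cdot\mid w)$ on $S$, indexed by $w\in S^m$. Arm $k$ is the stationary process $(X^k_t)_{t\in\mathbb Z}$ in which $X^k_t$ has law $P^k(\cdot\mid W^k_t)$ given the past. Here $W^k_t=(X^k_{t-m},\dots,X^k_{t-1})$ is its *window*.

The arms are independent, and an *instance* is a vector of $K$ kernels. The player knows only $m$ and the state spaces. For $m=1$ this is the model of [1] under its Assumption 1. An arm is iid with law $Q$ if $P(\cdot\mid w)=Q$ for all $w$.

Let $J_n(\gamma,\psi)$ be the expected reward of a policy $\gamma$ in $n$ steps when the initial windows have joint law $\psi$. Let $v_n(\psi)=\max_\gamma J_n(\gamma,\psi)$. We omit $\psi$ when it is stationary. If $Y_T$ is the total reward of an algorithm up to time $T$, its strong regret is
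$$R(T)=v_T-EY_T.$$

The $m$-step transition matrix of the windows is positive, so Doeblin's bound gives the following mixing property. For $u\ge m$, given all states up to time $t$, the law of the states after time $t+u$ has density in
$$[\exp(-c_1\lambda^u),\ \exp(c_1\lambda^u)] \tag{1}$$
with respect to their stationary law. The constants $c_1$ and $\lambda<1$ are uniform over kernels with entries bounded away from zero.

**Lemma 1.** Each instance has constants $g$, $\Gamma$ and $c>0$ such that, for all $n,\gamma,\psi,\psi'$, we have $v_n\le ng$, $|v_n(\psi)-ng|\le\Gamma$, and
$$0\le \Gamma+ng-J_n(\gamma,\psi)\le c^{-1}\big(\Gamma+ng-J_n(\gamma,\psi')\big). \tag{2}$$

*Proof.* See Appendix A. ∎

Thus $g$ is the optimal average reward. Changing the initial law alters the regret by at most a constant factor and an additive constant, and has no effect on iid instances.

### B. Reliable algorithms and finitary instances

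A lower bound at one instance needs a requirement at other instances. We use a weak one.

**Definition 1.** An algorithm is *reliable* at an instance if $\Pr(Y_T\le T(g-\epsilon))\le T^{-1+o(1)}$ for every $\epsilon>0$.

**Lemma 2.** If $R(T)\le T^{\rho+o(1)}$ at an instance, with $0\le\rho<1$, then $\Pr(Y_T\le T(g-\epsilon))\le T^{\rho-1+o(1)}$ for every $\epsilon>0$. In particular, subpolynomial strong regret implies reliability.

*Proof.* See Appendix A. ∎

An *automaton* is a policy with finitely many internal states. The internal state determines the arm, and is updated as a function of the observation. The one-state automata are the $K$ *static* policies.

Write $\gamma_s$ for the automaton $\gamma$ started in state $s$. The internal state and the windows form a finite Markov chain, so $J_n(\gamma_s)=n\,g(\gamma_s)+O(1)$ for some number $g(\gamma_s)$. Put $g(\gamma)=\min_s g(\gamma_s)$. Repeating an optimal $n$-step policy gives an automaton with $g(\gamma)=v_n/n$. Hence $\sup_\gamma g(\gamma)=g$.

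**Definition 2.** An instance is *finitary* if $g(\gamma)=g$ for some automaton $\gamma$.

The logarithmic bound in [1] rests on the optimal action being constant on each cell of a finite partition of the information states. The cells are the states of an automaton, so by (2) such instances are finitary.

### C. Probes

A *probe* $\pi$ is a rule for timing one arm over a finite horizon. At time $t$ it chooses $\chi_t\in\{0,1\}$, and observes $X_t$ if $\chi_t=1$. The choice depends on the history $\mathcal H_t$, which consists of an independent random seed and the earlier observations. We exclude probes that never play.

The final history is the *transcript*, and $P^{[\pi]}$ is its law under the kernel $P$. Define
$$n(\pi,P)=E_P\sum_t\chi_t,\qquad r(\pi,P)=E_P\sum_t\chi_tX_t,\qquad V(P)=\sup_\pi\frac{r(\pi,P)}{n(\pi,P)}.$$

A bandit policy run for $T$ steps induces a probe on each arm. Its seed consists of the policy's randomness and the paths of the other arms.

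**Lemma 3.** If arm $a$ is iid with mean $\mu$, then $g>\mu$ if and only if $V(P^k)>\mu$ for some $k\ne a$.

*Proof.* Suppose a probe of arm $k$ has $r>\mu n$. Repeating it, and playing $a$ at its idle times, earns more than $\mu$ per step. Conversely, every policy has $EY_T-T\mu=\sum_{k\ne a}[r(\pi_k,P^k)-\mu\, n(\pi_k,P^k)]$, where the $\pi_k$ are the induced probes. ∎

Let $Q$ be a positive law on $S$ with mean less than $\mu$. Let $\mathcal A_m(\mu)$ be the set of order-$m$ kernels with $V(P)>\mu$. Define the divergence per play and its max–min value by
$$D_\pi(P)=\frac{\mathrm{KL}(Q^{[\pi]}\|P^{[\pi]})}{n(\pi,Q)},\qquad I_m(Q,\mu)=\sup_\pi\ \inf_{P\in\mathcal A_m(\mu)}D_\pi(P). \tag{3}$$
For an iid instance with unique best arm $k^*$, best mean $\mu^*$ and gaps $\Delta_k$, put
$$C_m=\sum_{k\ne k^*}\frac{\Delta_k}{I_m(Q^k,\mu^*)}. \tag{4}$$
Taking $m=0$ gives $I_0(Q,\mu)=\inf\{\mathrm{KL}(Q\|Q'):Q'\text{ has mean}>\mu\}$. So $C_0$ is the classical constant of [2], [3]. Clearly $I_m$ is nonincreasing in $m$, and it is infinite exactly when $\mu\ge\max S$.

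We record two facts. First, the probe that makes $H>m$ consecutive plays satisfies
$$D_\pi(P)\ge\Big(1-\frac mH\Big)\sum_wQ^{\otimes m}(w)\,\mathrm{KL}(Q\|P(\cdot\mid w)). \tag{5}$$
Every $P\in\mathcal A_m(\mu)$ has a row with mean above $\mu$. Therefore
$$I_m(Q,\mu)\ge(\min_xQ(x))^m\,I_0(Q,\mu)>0. \tag{6}$$

Second, let $\pi_0$ be the consecutive probe with $H=m+1$, and let $0<\theta<1$. Randomize between $\pi$ and $\pi_0$ with weights proportional to $(1-\theta)/n(\pi,Q)$ and $\theta/(m+1)$. The resulting probe $\pi^\theta$ satisfies
$$D_{\pi^\theta}=(1-\theta)D_\pi+\theta D_{\pi_0}. \tag{7}$$

## IV. A Lower Bound on the Regret

Reliability is not uniform over instances, so we first reduce to finitely many alternatives.

**Lemma 4.** If $I_m(Q,\mu)<\infty$ and $\epsilon>0$, there is a finite set $\mathcal F\subset\mathcal A_m(\mu)$ such that every probe satisfies $\min_{P\in\mathcal F}D_\pi(P)\le I_m(Q,\mu)+\epsilon$.

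*Proof.* See Appendix B. ∎

**Lemma 5.** Let $m=1$. Suppose all arms but one are iid, with best mean $\mu^*$, and the remaining arm has $V(P)>\mu^*$. Then the instance is finitary.

*Proof.* See Appendix C. ∎

**Theorem 1.** Fix an iid instance with a unique best arm. If an algorithm is reliable at every instance that differs from it in one arm, then on the iid instance
$$\liminf_{T\to\infty}R(T)/\log T\ge C_m.$$
If instead the algorithm has strong regret at most $T^{\rho+o(1)}$ at those instances, with $0\le\rho<1$, the bound holds with $(1-\rho)C_m$. For $m=1$, either hypothesis is needed only at finitary instances.

*Proof.* Take $\rho=0$ under the first hypothesis. Fix $k\ne k^*$ with $I=I_m(Q^k,\mu^*)<\infty$, and take $\mathcal F$ from Lemma 4. By Lemma 3, replacing arm $k$ by $P\in\mathcal F$ gives an instance with optimal average reward $g>\mu^*$.

Consider the event $\{Y_T\le T(\mu^*+g)/2\}$. On the iid instance its probability tends to one, because $Y_t-t\mu^*$ is a supermartingale with bounded increments. On the altered instance its probability is at most $T^{\rho-1+o(1)}$, by hypothesis or by Lemma 2.

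This event is determined by the transcript of the probe $\pi_T$ induced on arm $k$. The data processing inequality gives
$$n(\pi_T,Q^k)\,D_{\pi_T}(P)\ge(1-\rho-o(1))\log T.$$
Since $\mathcal F$ is finite, we may minimize over it and obtain $n(\pi_T,Q^k)\ge(1-\rho-o(1))\log T/(I+\epsilon)$. Now use $R(T)=\sum_k\Delta_kE[\text{plays of }k]$ and let $\epsilon\to0$. The last assertion follows from Lemma 5. ∎

## V. Audit or Search (AOS) Algorithm

AOS works in phases and may hold an *incumbent* arm. In each phase it audits the incumbent with a cheap test. If the audit fails, or there is no incumbent, it searches a list of automata. As in [1], we ignore the cost of computation.

Call a probe *normal* if it always plays at time 1 and its seed is uniform on a finite set. Normal probes suffice in (3). Indeed, the divergence and the expected number of plays are linear in the weights that a probe gives to its finitely many deterministic rules. We may discard the rules that never play and shift the others to start at time 1. We may then approximate the weights by rationals within factors $1\pm\epsilon$.

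For each arm, list the normal probes so that the $i$th has horizon at most $i$ and at most $i$ seed values. List the automata so that the $i$th has at most $i$ states and the static policies come first. For a law $\nu$ on the transcripts of $\pi$, let $n(\nu)\ge1$ be its mean number of plays, and let
$$\Phi_\pi(\nu,\mu)=\inf_{P\in\mathcal A_m(\mu)}\mathrm{KL}(\nu\|P^{[\pi]}).$$

Let $L\ge1$ be any nondecreasing unbounded function. Choose nondecreasing positive integers $f_j\to\infty$ with
$$f_j\le1+\log\log(j+2),\qquad f_j^8\le L\big(e^{(j-1)^2}\big).$$

> **Phase $j=1,2,\dots$, with $f=f_j$.** Initially there is no incumbent.
>
> **AUDIT**, if there is an incumbent $a$. Precede each block or run below by a pause of $j$ steps. Play $a$ during pauses and at the idle times of probes.
>
> 1. Take $j^4$ blocks of $m+1$ consecutive plays of $a$. Let $\hat Q$ be the empirical law of their first entries, and let $\hat\mu$ be its mean plus $1/j$. Fail if the empirical law of the blocks differs from $\hat Q^{\otimes(m+1)}$ by more than $j^{-1/2}$ in some coordinate.
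> 2. For each $k\ne a$, run each of its first $f$ probes $\lceil\sqrt j\rceil$ times. Choose the probe whose empirical transcript law $\hat\nu$ maximizes $\Phi_\pi(\hat\nu,\hat\mu)/n(\hat\nu)$.
> 3. For each $k\ne a$, run the chosen probe afresh. Let $\hat\nu_N$ be the empirical law of the first $N$ runs. Stop when $N\ge\sqrt j$ and $N\Phi_\pi(\hat\nu_N,\hat\mu)\ge2j+\sqrt j$. Fail if this has not happened by $N=jf$.
>
> If the audit does not fail, select the static policy $a$.
>
> **SEARCH**, if no policy has been selected.
>
> 4. For each of the first $f$ automata and each starting state, collect $f^3j^2$ runs of length $f^2$. Precede each run by $f$ plays of arm 1. Runs from earlier searches with the same $f$ count toward this number.
> 5. Score each automaton by its lowest empirical reward per step over starting states. Select the first one whose score is within $3/f$ of the highest. If it is static, its arm becomes the incumbent. Otherwise there is no incumbent.
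>
> **EXPLOIT.** Run the selected policy for $\lceil e^{j^2}\rceil$ steps.

*Fig. 1. Pseudocode for AOS.*

## VI. Analysis of the Regret of AOS

Constants in this section may depend on the instance.

### A. Bounding the cost and the error of an audit

**Lemma 6.** The following hold for the audit of $a$ in phase $j$, conditionally on any past.

(a) Suppose the instance is iid and $a$ is its unique best arm. Then the failure probability is smaller than every power of $1/j$ as $j\to\infty$. Each arm $k\ne a$ is played at most $(2/I_m(Q^k,\mu^*)+o(1))j$ times in expectation.

(b) If arm $a$ is not iid, the audit passes step 1 with probability $O(e^{-2j^2})$.

(c) If the stationary mean of $a$ is less than $g$, the audit passes with probability at most $e^{-2j}$ for all large $j$.

*Proof.* Each probe used has $M=(\log j)^{O(1)}$ possible transcripts. Under an iid arm, each has probability at least $(\log j)^{-O(1)}$.

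(a) The samples are independent. By Hoeffding's inequality, the following all hold outside an event whose probability is smaller than every power of $1/j$:

- step 1 is passed;
- $\hat\mu\ge\mu^*$;
- every empirical law $\hat\nu$ in steps 2 and 3 that uses at least $\sqrt j$ runs is, in each coordinate, within a factor $1\pm j^{-1/5}$ of the true law $\nu$.

Write the divergence as cross-entropy minus entropy. The terms of the cross-entropy are nonnegative and the entropy is at most $\log M$. Hence
$$\mathrm{KL}(\hat\nu\|p)=(1+o(1))\,\mathrm{KL}(\nu\|p)+o(1)$$
uniformly in $p$. The same relation holds for $\Phi_\pi$, and $n(\hat\nu)=(1+o(1))n(\nu)$.

Fix $0<I'<I_m(Q^k,\mu^*)$. Some fixed normal probe has $\Phi_\pi(\nu,\mu^*)/n(\nu)>I'$, and it is tried in all late phases. Also $\Phi_\pi$ is nondecreasing in its second argument. So for large $j$, the chosen probe satisfies $\Phi_\pi(\hat\nu_N,\hat\mu)\ge I'n(\hat\nu_N)$ for all $N\ge\sqrt j$ in step 3.

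That step therefore stops once $N\ge\sqrt j$ and it has played arm $k$ at least $(2j+\sqrt j)/I'$ times. This happens before $N=jf$. The audit thus plays arm $k$ at most $2j/I'+o(j)$ times. The exceptional event contributes $o(1)$, since the audit has polynomial length.

(b) There are $O(j^4)$ blocks and runs, each preceded by a pause. By (1), for large $j$ we may treat them as independent stationary samples, at the cost of a factor 2 in probabilities. The frequencies and the mean in step 1 are then accurate to $1/j$, except with probability $O(e^{-2j^2})$. If arm $a$ is not iid, its block law is not a product, so step 1 fails for large $j$.

(c) By (b), we may assume that arm $a$ is iid, with mean $\mu<g$. Lemma 3 gives an arm $k$ with $V(P^k)>\mu$. For large $j$ we have $\hat\mu<V(P^k)$, except with probability $O(e^{-2j^2})$.

Passing then requires $N\,\mathrm{KL}(\hat\nu_N\|\nu)\ge2j+\sqrt j$ for some $N\le jf$, where $\nu$ is the true transcript law. The method of types [19, Theorem 11.2.1] gives $\Pr(N\,\mathrm{KL}(\hat\nu_N\|\nu)\ge x)\le(N+1)^Me^{-x}$. So for large $j$ the probability of passing is at most
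$$2jf(jf+1)^Me^{-2j-\sqrt j}+O(e^{-2j^2})\le e^{-2j}.\qquad∎$$

### B. Bounding the error of a search

Put $g_j(\gamma)=\min_sJ_{f^2}(\gamma_s)/f^2$, where $f=f_j$. Say that a search *errs* if one of its empirical rewards per step differs from $J_{f^2}(\gamma_s)/f^2$ by more than $1/f$.

**Lemma 7.** Phase $j$ contains a search that errs with probability $O(e^{-2j^2})$. A search that does not err selects an automaton with $g_j(\gamma)\ge g-o(1)$. On a finitary instance and for large $j$, it selects the first automaton with $g(\gamma)=g$.

*Proof.* By (1), for large $f$ each run has conditional mean reward per step within $1/(2f)$ of $J_{f^2}(\gamma_s)/f^2$. Apply the Azuma–Hoeffding inequality to the first $f^3j^2$ runs, giving zero increments to runs that are never made. The error probability is at most $2f^2e^{-fj^2/2}$.

We have $g_j(\gamma)\le g$ for all $\gamma$, and $g_j(\gamma)=g(\gamma)+O(f^{-2})$ for each fixed $\gamma$. Without an error, the selected automaton has $g_j$ within $5/f$ of the best among the first $f$, and that best value tends to $g$.

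On a finitary instance, the first optimal automaton eventually scores at least $g-2/f$, while no score exceeds $g+1/f$. It therefore qualifies. Its finitely many predecessors eventually do not. ∎

### C. Logarithmic regret upper bound

**Theorem 2.** AOS has the following properties.

(i) It is reliable at every instance.

(ii) Its strong regret is $O(L(T)\log T)$ on every finitary instance.

(iii) On every iid instance with a unique best arm, $R(T)=(C_m+o(1))\log T$.

*Proof.* Call a phase *bad* if its search errs, or if its audit passes an incumbent with stationary mean below $g$. In the second case, that incumbent was selected by a search in some phase $i<j$ and passed the audits of phases $i+1,\dots,j$. Lemmas 6 and 7 give
$$\Pr(\text{phase }j\text{ is bad})=O\Big(\sum_{i\le j}e^{-2i^2}e^{-(j^2-i^2)}\Big)=O(e^{-j^2}). \tag{8}$$

Let $j_T=\lceil\sqrt{\log T}\rceil$. The first $j_T$ phases cover the first $T$ steps. Their audits and searches, together with all phases up to $j_T-2$, take $o(T)$ steps.

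(i) By (8), neither phase $j_T-1$ nor phase $j_T$ is bad, except with probability $T^{-1+o(1)}$. In a phase that is not bad, the selected policy has $g_j(\gamma)\ge g-o(1)$. Cut its exploitation into blocks of length $f_j^2$. By (2), each block has conditional mean reward at least $f_j^2(g-o(1))$. Azuma's inequality bounds the probability of a shortfall of $\epsilon T/3$ by $\exp(-\Omega(T/f_j^2))$. This proves reliability.

(ii) We bound $Tg-EY_T$, which is at least $R(T)$.

- All searches together take $O(f_{j_T}^8j_T^2)$ steps.
- Exploitation in a late phase that is not bad loses $O(1)$, by Lemma 7 and (2). Exploitation in bad phases loses $O(1)$ per phase in expectation, by (8).
- A suboptimal incumbent is audited in a late phase only after a bad phase. These audits lose $O(1)$ in total.
- For an optimal incumbent, step 1 loses $O(1)$. If the incumbent is not iid, the remaining steps contribute $O(1)$ by Lemma 6(b). If it is iid, its own plays lose nothing in expectation, and the other arms are played $O(jf_j^2)$ times.

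The sum is $O(f_{j_T}^8j_T^2)=O(L(T)\log T)$.

(iii) The first optimal automaton is the static policy $k^*$. So in a late phase the incumbent is $k^*$, unless the previous phase was bad. By (8) and Lemma 6(a), searches and audits of other incumbents have finite total expected length. Exploitation loses $O(j_T)$.

The audits of $k^*$ lose at most $\sum_{j\le j_T}(2C_m+o(1))j=(C_m+o(1))\log T$. Theorem 1 and (i) give the reverse inequality. ∎

In particular, in the model of [1], $C_1$ is the best coefficient among all algorithms with subpolynomial strong regret on finitary instances.

## VII. The Price of Strong Regret

The ratio $I_0/I_m$ compares the optimal number of plays of an arm with the Lai–Robbins number. From now on $|S|\ge2$, and $Q$ has mean $\mu_0$ and variance $\sigma^2$.

### A. Reduction for small gaps

For $d:S^m\to\mathbb R$, define the following quantities, with all expectations under the iid law $Q$:
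$$G_\pi(d)=\frac{E\sum_t\chi_t\,d(W_t)}{n(\pi,Q)},\qquad F_\pi(d)=\frac{E\sum_t\chi_t\big(E[d(W_t)\mid\mathcal H_t]\big)^2}{n(\pi,Q)}.$$
Think of $d(w)$ as a small change in the mean reward after the window $w$. Then $G_\pi$ measures how well $\pi$ exploits the change, and $F_\pi$ measures how well it detects it. Put $G(d)=\sup_\pi G_\pi(d)$ and
$$\frac1{\kappa_m(Q)}=\sup_\pi\ \inf\{F_\pi(d):G(d)\ge1\}. \tag{9}$$
The choice $d\equiv1$ shows that $\kappa_m\ge1$.

In $L^2(Q^{\otimes m})$ we have $G_\pi(d)=\langle\omega_\pi,d\rangle$, where
$$\omega_\pi(w)=\frac1{n(\pi,Q)}\sum_t\Pr(\chi_t=1\mid W_t=w)$$
is the density of the window at a typical play. A probe of $H$ consecutive plays has $F_\pi(d)\ge(1-m/H)\|d\|_2^2$. The Cauchy–Schwarz inequality therefore gives
$$\kappa_m(Q)\le\sup_\pi\|\omega_\pi\|_2^2. \tag{10}$$

**Lemma 8.** As $\Delta\downarrow0$, $I_m(Q,\mu_0+\Delta)\sim\Delta^2/(2\sigma^2\kappa_m(Q))$. Consequently $I_0/I_m\to\kappa_m(Q)$.

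*Proof.* See Appendix D. ∎

### B. First-order arms

**Theorem 3.**

(a) If $\mu_0<\mu<\max S$, then $I_1(Q,\mu)<I_0(Q,\mu)$. Hence $C_1>C_0$ whenever $C_0>0$.

(b) The small-gap ratio is
$$\kappa_1(Q)=1+\max_{B\subset S}Q(B)(1-Q(B))\le\tfrac54.$$

(c) For fixed $\mu\in(0,1)$ and $p\downarrow0$, $I_1(\mathrm{Bernoulli}(p),\mu)\sim2p\log(1/p)$.

In (c), the classical quantity $I_0$ tends to the positive limit $\log(1/(1-\mu))$.

*Proof.* By the chain rule, a play contributes $\mathrm{KL}(Q\|P^\tau(i,\cdot))$ to the divergence if the previous observation was $i$ and was made $\tau$ steps earlier. For the first play, the stationary law replaces $P^\tau(i,\cdot)$.

(a) The value $I_0$ equals $\mathrm{KL}(Q\|Q')$ for a positive law $Q'$ with mean $\mu$. For a constant $c>0$, put $Q_\epsilon=(1-c\epsilon)Q'+c\epsilon Q$. Its mean $\mu_\epsilon$ is at least $\mu-c\epsilon$. By convexity, $\mathrm{KL}(Q\|Q_\epsilon)\le(1-c\epsilon)I_0$. Define
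$$P_\pm(i,x)=Q_\epsilon(x)\big(1\pm\epsilon(i-\mu_\epsilon)(x-\mu_\epsilon)\big).$$
Both kernels have stationary law $Q_\epsilon$, and $P_\pm^\tau(i,x)=Q_\epsilon(x)(1+O(\epsilon^2))$ uniformly for $\tau\ge2$.

Consider the probe that plays once, and plays again at the next step exactly when $\pm(X_1-\mu_\epsilon)>0$. It shows that $V(P_\pm)\ge\mu_\epsilon+(c_0+o(1))\epsilon$, where $c_0=\frac14\mathrm{Var}_{Q'}(X)\,E_{Q'}|X-\mu|$. Choose $c<c_0$. Then both kernels lie in $\mathcal A_1(\mu)$ for small $\epsilon$.

In the average of $D_\pi(P_+)$ and $D_\pi(P_-)$, the first-order terms from lag 1 cancel. So for every probe this average is at most $(1-c\epsilon)I_0+O(\epsilon^2)$. A small $\epsilon$ proves (a).

(b) Let $n(\pi,Q)Q(i)u(i)$ be the expected number of plays made exactly one step after an observation of $i$. Then $0\le u\le1$. At every other play the preceding state is unobserved and has conditional law $Q$. Thus
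$$\omega_\pi=1+u-E_Qu,\qquad\|\omega_\pi\|_2^2=1+\mathrm{Var}_Q(u).$$
The variance is convex in $u$, so it is largest at an indicator. By (10), $\kappa_1\le\kappa:=1+\max_BQ(B)(1-Q(B))$.

For the converse, take a maximizing $B$, and put $z=1_B-Q(B)$ and $d_\pm=1\pm z$. The probe that keeps playing while the state is in $B$ has $u\to1_B$ as its horizon grows. Hence $G(d_+)\ge\|d_+\|_2^2=\kappa$. The complement of $B$ gives $G(d_-)\ge\kappa$.

On the other hand, every probe satisfies
$$F_\pi(d_+)+F_\pi(d_-)=2+2E_Q[uz^2]\le2\kappa.$$
So one of $d_\pm/\kappa$ has $G\ge1$ and $F_\pi\le1/\kappa$. By (9), $\kappa_1\ge\kappa$.

(c) Write $a=P(1\mid0)$, $b=P(0\mid1)$, $s=a/(a+b)$ and $\ell=\log(1/p)$. Let $\mathrm{kl}$ denote the Bernoulli divergence.

For the upper bound, take $b=cp$ with $0<c<(1-\mu)/\mu$, and $a=bp/(1-p)$. Then $s=p$. Playing until the first zero gives $p/b$ ones in expectation, so $V(P)\ge1/(1+c)>\mu$.

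Under $P$, the probability of a one lies in $[a,p]$ after an observed zero and in $[p,1-b]$ after an observed one, at every lag. Under $Q$, at most a fraction $p$ of the plays follow an observed one. So for every probe,
$$D_\pi(P)\le\mathrm{kl}(p,a)+p\,\mathrm{kl}(p,1-b)\le2p\ell+O(p).$$

For the lower bound, fix $H\ge2$ and use $H$ consecutive plays. Then
$$HD_\pi(P)=\mathrm{kl}(p,s)+(H-1)\big[(1-p)\,\mathrm{kl}(p,a)+p\,\mathrm{kl}(p,1-b)\big].$$
We need only consider $P\in\mathcal A_1(\mu)$ with $D_\pi(P)\le3p\ell$. Since $\mathrm{kl}(p,x)\ge(1-p)x-p\ell-p$, both $s$ and $a$ are $O(p\ell)$. Also $1-b>a$, since otherwise $V(P)\le a<\mu$.

Under $P$, a play following a one succeeds with probability at most $1-b$. Any other play succeeds with probability at most $\max(s,a)$. Hence every probe has $r\le(1-b)r+\max(s,a)\,n$, and
$$\mu<V(P)\le\max(s,a)/b.$$
It follows that $b=O(p\ell)$ and $a=bs/(1-s)=O(p^2\ell^2)$. Therefore $\mathrm{kl}(p,a)\ge(1-o(1))p\ell$ and $\mathrm{kl}(p,1-b)\ge(1-o(1))\ell$. This gives $I_1\ge(1-1/H)(2-o(1))p\ell$, and $H$ is arbitrary. ∎

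## VIII. Arms with Longer Memory

### A. Bounding the bias produced by timing

**Lemma 9.** Every probe satisfies $\|\omega_\pi\|_2^2\le h+m/h$ for every positive integer $h$.

*Proof.* Let $H$ be the horizon. Shift the probe so that a uniformly chosen time in $\{1,\dots,H+m\}$ becomes time 0. Each time in $[-m,0]$ is then played with the same probability $\alpha=n(\pi,Q)/(H+m)$. Moreover, $\Pr(\chi_0=1\mid W_0)=\alpha\,\omega_\pi(W_0)$.

Run two copies with independent seeds and shifts. Give them the same states on $[-m,-1]$ and independent states elsewhere. Both play at time 0 with probability $\alpha^2\|\omega_\pi\|_2^2$. Call a time in $[-m,-1]$ a *collision* if both copies play it.

Condition on the transcript of either copy. Form a *decoupled version* of the other by giving it a fresh sample whenever it reads a state already read by the first. This version is independent of the conditioning and has the law of a single copy. It makes the same decisions as the true copy up to and including the first collision.

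Split the event that both copies play at time 0 into three cases.

1. *There is no collision.* Then copy 1 and the decoupled copy 2 both play at time 0. The probability is at most $\alpha^2$.
2. *The first collision is among the first $h-1$ plays of copy 1 in the window.* Then copy 1 plays at time 0, and the decoupled copy 2 plays at one of at most $h-1$ times determined by copy 1. The probability is at most $(h-1)\alpha^2$.
3. *The first collision comes later.* Then copy 2 plays at time 0, and the decoupled copy 1 plays at least $h$ times in the window. By Markov's inequality, the probability is at most $\alpha\cdot m\alpha/h$.

Adding the three bounds proves the lemma. ∎

### B. A dependence that is easy to exploit and hard to detect

In the Kruskal count, each card tells a player how many cards to skip, and players who start at different places tend to merge. We raise the mean reward at a fixed offset from the places where many such paths have merged. A player who follows one path visits these places often. A learner who does not know the offset must check all offsets.

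Fix $B\subset S$ with $0<Q(B)<1$, and an integer $b$ such that $v=bQ(B)(1-Q(B))\ge400$. For $z\in\mathbb Z$, *cell* $z$ consists of the $3b$ times starting at $3bz$. Let $\xi_1(z),\xi_2(z),\xi_3(z)$ count the visits to $B$ in its three thirds.

For a positive integer $a$, put $N=a^4$ and $\Lambda=3bN$, and define
$$\ell(z)=\Lambda+\xi_1(z)+a\,\xi_2(z)+a^2\xi_3(z),\qquad\phi(z)=z+\ell(z).$$
The jumps $\ell(z)$ are iid under $Q$ and lie in $[\Lambda,2\Lambda]$. Let
$$Z_i(y)=\#\{z:\phi^i(z)=y\},\qquad Z(y)=\sum_{i=1}^NZ_i(y).$$

**Lemma 10.** $EZ(0)^2\ge N^3/6$.

*Proof.* Let $S_i$ and $S'_i$ be independent random walks from 0 whose steps have the law of $\ell$. We first show that
$$\Pr(S_i\ne S'_j\text{ for all }1\le i,j\le N)\ge1/2. \tag{11}$$

We have $\mathrm{Var}(\ell)\le3vN$. By Kolmogorov's inequality, each walk deviates from its mean by $\Lambda/2$ or more within $N$ steps with probability at most $12vN^2/\Lambda^2\le1/(3b)\le1/8$. If neither walk does so, $S_i=S'_j$ forces $i=j$.

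Next, $S_i=i\Lambda+B_1+aB_2+a^2B_3$ for independent binomial variables of variance $iv$. By Fourier inversion, their atoms are at most $\sqrt{\pi/(8iv)}\le\alpha_i:=(iv)^{-1/2}$. The superlevel sets of a binomial mass function are intervals, so each residue class modulo $a$ has probability at most $\alpha_i+1/a$.

A given value of $S_i$ fixes the residue of $B_1$, then the residue of $B_2$, and then $B_3$. Hence
$$\sum_{i\le N}\Pr(S_i=S'_i)\le\sum_{i\le N}\alpha_i(\alpha_i+1/a)^2\le6v^{-3/2}+4v^{-1/2}<\tfrac14.$$
This proves (11).

The variable $Z_i(0)$ counts the paths $0=y_0>y_1>\dots>y_i$ that are *present*, meaning that $\ell(y_l)=y_{l-1}-y_l$ for all $l$. Expand $EZ_i(0)Z_j(0)$ as a sum over pairs of paths.

For $0\le u<\min(i,j)$, keep the pairs that agree for $u$ steps and share no cell afterwards. Distinct cells have independent jumps. So these pairs contribute the probability that two independent walks of lengths $i-u$ and $j-u$ do not meet after their common start. By (11), this is at least $1/2$.

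The classes for different $u$ are disjoint, so $EZ_i(0)Z_j(0)\ge\min(i,j)/2$. Summing over $i,j\le N$ proves the lemma. ∎

### C. The square-root law

**Theorem 4.** There is a constant $c(Q)>0$ such that, for all $m\ge1$,
$$c(Q)\sqrt m\ \le\ \kappa_m(Q)\ \le\ 2\sqrt m+1.$$

*Proof.* The upper bound follows from (10) and Lemma 9 with $h=\lceil\sqrt m\rceil$.

For the lower bound, we may assume $m\ge18b^2$, because $\kappa_m\ge1$. Take the largest $a$ with $18b^2a^8\le m$. Then $N\ge\sqrt m/(68b)$.

For $0\le y<\Lambda$, the count $Z(y)$ depends only on cells $-2N\Lambda,\dots,-1$. These occupy $18b^2N^2\le m$ time steps. So $Z(y)=d_y(W_0)$ for a function $d_y\ge0$.

*Each $d_y$ can be exploited.* Consider the probe that reads an initial cell $z_0$ and computes $z_1=\phi(z_0)$. It makes a *marked* play at the first time of cell $z_1-y$, which comes after cell $z_0$. It then reads cell $z_1$ and continues in this way until it has made $N$ marked plays.

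This probe makes at most $4bN$ plays. At the $i$th marked play, $d_y(W_t)=Z(z_i)$. By translation invariance,
$$EZ(z_i)=\sum_xE\big[1\{\phi^i(-x)=0\}\,Z(0)\big]=E[Z_i(0)Z(0)].$$
Summing over $i$ and using Lemma 10 gives $G(d_y)\ge N^2/(24b)$.

*No probe detects every $d_y$.* A path of $\phi$ visits $[0,\Lambda-1]$ at most once. Hence, for every window, $\sum_yd_y$ is at most the number $2N\Lambda$ of possible starting cells. Therefore
$$\frac1\Lambda\sum_{y=0}^{\Lambda-1}d_y^2\le4N^2\Lambda=12bN^3.$$
Jensen's inequality gives $F_\pi(d_y)\le G_\pi(d_y^2)$. So for every probe there is a $y$ with $F_\pi(d_y)\le12bN^3$.

By (9),
$$\kappa_m(Q)\ge\frac{(N^2/(24b))^2}{12bN^3}=\frac N{6912\,b^3}.\qquad∎$$

### D. A fixed gap

In Theorem 4 the gap tends to zero before $m$ grows. The order of the limits matters.

**Theorem 5.** Let $\mu_0<\mu<x^*=\max S$ and $q=Q(x^*)$. Then
$$(\min_xQ(x))^mI_0(Q,\mu)\le I_m(Q,\mu)=O(m^2q^{m/2}).$$
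Consequently, an algorithm that is reliable for chains of every finite order has $R(T)/\log T\to\infty$ on every iid instance with a unique best arm and $C_0>0$.

*Proof.* The first inequality is (6). For the second, let $m$ be large and $w^*=(x^*,\dots,x^*)$. For a small constant $c>0$, put
$$\eta=cq^{m/2},\qquad\beta=\eta/(1-q),\qquad\epsilon=q^m/\eta.$$
Let $P(\cdot\mid w^*)=(1-\beta)\delta_{x^*}+\beta Q$, and let all other rows equal $Q$. The chain regenerates at each state other than $x^*$, and leaves $w^*$ with probability $\eta$.

Decompose according to the last state other than $x^*$. This gives $\Pr(W_t=w^*)\le\epsilon$, both in stationarity and after a regeneration. The stationary probability equals $\epsilon\Pr(X_t\ne x^*)\ge\epsilon(1-q)/2$.

Playing until the first state other than $x^*$ therefore yields at least $(1-q)/(4c^2)$ copies of $x^*$ in expectation. So $V(P)>\mu$ if $c$ is small.

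For any probe, let $z=\Pr_P(W_t=w^*\mid\mathcal H_t)$. A play at time $t$ contributes at most $-\log(1-(1-\beta)z)\le z\log(1/\beta)$ to the divergence. Suppose the observations so far end in exactly $i$ copies of $x^*$. Each had conditional probability at least $q$, so $z\le\min(1,\epsilon q^{-i})$. Under $Q$, such plays make up at most a fraction $q^i$ of all plays. Thus
$$D_\pi(P)\le\log(1/\beta)\sum_{i\ge0}\min(q^i,\epsilon)=O(m^2q^{m/2}).$$
The last assertion follows from Theorem 1. ∎

## IX. Conclusion

A strong regret guarantee has a cost even when the arms have no memory, and $C_m$ gives that cost exactly. For first-order chains it is at most 25% in the small-gap limit, but it is unbounded for arms that rarely pay. For order $m$, the small-gap factor grows as $\sqrt m$. By Theorem 1, both unbounded effects persist under any guarantee of the form $T^\rho$ with $\rho<1$.

Our results are asymptotic, and AOS is not computationally efficient. We have not determined whether $\kappa_m(Q)/\sqrt m$ converges.

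## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* Let $c$ be the smallest entry of the $m$-step transition matrix of the joint windows, and let $\bar v_n=\max_\psi v_n(\psi)$.

Condition on the states of all arms at times $1,\dots,m$. The conditional expected reward of $\gamma$ does not depend on $\psi$, and is at most $m+\bar v_n$. Each value of the conditioning has probability in $[c,1]$ under every $\psi$. So for every $U\ge m+\bar v_n$,
$$0\le U-J_n(\gamma,\psi)\le c^{-1}(U-J_n(\gamma,\psi')).$$
Take $U=m+\bar v_n$, and take $\gamma,\psi'$ attaining $\bar v_n$. This gives $v_n(\psi)\ge\bar v_n-m/c$.

The sequence $v_n$ is superadditive, by concatenating policies. The sequence $\bar v_n$ is subadditive, by conditioning at the intermediate time. Fekete's lemma gives a number $g$ with $v_n\le ng\le\bar v_n\le v_n+m/c$. Now take $\Gamma=m+m/c$ and $U=\Gamma+ng$. ∎

*Lemma 2.* Let $\psi_t$ be the law of the windows at time $t+1$, given the algorithm's seed and its observations up to time $t$. By dynamic programming, $M_t=Y_t+v_{T-t}(\psi_t)$ is a supermartingale. By Lemma 1, its increments are bounded by $1+2\Gamma$.

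Doob's decomposition gives $Y_T=v_T+N_T-A_T$. Here $N$ is a martingale with bounded increments, $A_T\ge0$, and $EA_T=R(T)$. For large $T$, the event $Y_T\le T(g-\epsilon)$ forces $A_T\ge\epsilon T/3$ or $N_T\le-\epsilon T/3$. The inequalities of Markov and Azuma bound its probability by $3R(T)/(\epsilon T)+e^{-\Omega(T)}$. ∎

## Appendix B: Proof of Lemma 4

We first show that the functions $D_\pi$ are uniformly equicontinuous on the kernels with entries at least $\eta>0$. Let $P,P'$ be two such kernels. Let $\delta$ bound the absolute log-ratios of their entries and of their stationary window laws. We can make $\delta$ uniformly small by taking $P'$ close to $P$.

Split a finite set $A$ of times into clusters, cutting at gaps longer than $u\ge m$. By (1), the log-probability of any values $x_A$ differs from the sum over clusters by at most $|A|c_1\lambda^u$. A cluster of $i$ points spans at most $iu$ times, so its log-probabilities under $P$ and $P'$ differ by at most $(iu+1)\delta$. Therefore
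$$|\log\Pr\nolimits_P(X_A=x_A)-\log\Pr\nolimits_{P'}(X_A=x_A)|\le|A|\big(2c_1\lambda^u+(u+1)\delta\big).$$
Given the seed, a transcript is an event of this form. Hence $|D_\pi(P)-D_\pi(P')|\le2c_1\lambda^u+(u+1)\delta$. Choosing $u$ large and then $\delta$ small proves equicontinuity.

Now write $I=I_m(Q,\mu)$. For any $\pi$, (3) and (7) give $P\in\mathcal A_m(\mu)$ with
$$(1-\theta)D_\pi(P)+\theta D_{\pi_0}(P)\le I+\theta.$$
By (5), the entries of $P$ are at least some $\eta(\theta)>0$ that does not depend on $\pi$. Choose $\theta$ with $(I+\theta)/(1-\theta)\le I+\epsilon/2$. A sufficiently fine finite net of the kernels in $\mathcal A_m(\mu)$ with entries at least $\eta(\theta)$ serves as $\mathcal F$. ∎

## Appendix C: Proof of Lemma 5

Consider the semi-Markov problem in which the state is the last observation of the Markov arm and the action is the lag $\tau\le n$ to its next play. The reward is the next observation minus $\mu^*$. All transition probabilities are at least $\eta=\min P>0$.

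A finite unichain semi-Markov problem has a solution to its average reward optimality equation [20, Section 11.4]. Here the equation is
$$h_n(i)=\max_{\tau\le n}\Big\{\sum_xP^\tau(i,x)\big(x-\mu^*+h_n(x)\big)-\delta_n\tau\Big\},$$
where $\delta_n$ is the optimal reward per unit time.

Since $V(P)>\mu^*$, some deterministic probe that plays at time 1 earns more than $\mu^*$ per play. If its horizon is $H$, repeating it shows that $\delta_n\ge\delta_H>0$ for $n\ge H$. Evaluating the equation at a maximizer of $h_n$ then gives $\max h_n-\min h_n\le1/\eta$.

Take $n\ge\max\{H,(1+1/\eta)/\delta_H\}$. For $\tau>n$, the expression in braces is less than $\min h_n$. So the equation holds with the maximum over all lags.

Summing it along the plays of any probe of horizon $T$ shows that the expected sum of $X_t-\mu^*$ over those plays is at most $\delta_nT+O(1)$. Thus $g\le\mu^*+\delta_n$. This value is attained by the automaton that uses the maximizing lags and plays the best iid arm in between. ∎

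## Appendix D: Proof of Lemma 8

Constants may depend on $Q$ and $m$, but not on the probe. Write $P(x\mid w)=Q(x)(1+e(w,x))$, with $\|e\|_\infty\le\epsilon$. Put
$$d_e(w)=\sum_xQ(x)(x-\mu_0)\,e(w,x).$$

Given any observations before the window $W_t$, its law under $P$ has density $1+O(\epsilon)$ with respect to $Q^{\otimes m}$. Now condition also on the observations inside the window. The laws of $W_t$ given $\mathcal H_t$, under $P$ and under $Q$, still have density $1+O(\epsilon)$ with respect to each other.

*Expansion of the divergence.* It follows that
$$\Pr\nolimits_P(X_t=x\mid\mathcal H_t)=Q(x)\big(1+E_Q[e(W_t,x)\mid\mathcal H_t]+O(\epsilon^2)\big).$$
So a play at time $t$ contributes $\frac12\sum_xQ(x)\big(E_Q[e(W_t,x)\mid\mathcal H_t]\big)^2+O(\epsilon^3)$ to the divergence. By the Cauchy–Schwarz inequality,
$$D_\pi(P)\ge\frac{F_\pi(d_e)}{2\sigma^2}-O(\epsilon^3). \tag{12}$$
Equality holds up to $O(\epsilon^3)$ when $e(w,x)=d_e(w)(x-\mu_0)/\sigma^2$.

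*Expansion of the value.* We claim that
$$V(P)=\mu_0+G(d_e)+O(\epsilon^{3/2}). \tag{13}$$
Let $\varphi_t=E_Q[d_e(W_t)\mid\mathcal H_t]$. It is $O(\epsilon)$ and depends only on the observations in the last $m$ steps. Under $P$, a play has conditional mean $\mu_0+\varphi_t+O(\epsilon^2)$.

Divide the plays of a probe into consecutive groups of $N=\lceil\epsilon^{-1/2}\rceil$, the last possibly incomplete. Given the earlier history, a group is itself a probe. Forgetting that history changes $\varphi_t$ only at the first $m$ plays of the group.

Hence, under $Q$, the conditional expectation of the sum of $\varphi_t-G(d_e)$ over a group is at most $0$ for the first group, and at most $O(\epsilon)$ for each later nonempty group. The number of later nonempty groups is at most the number of plays divided by $N$.

Under $P$, the conditional law of a group has density $1+O(N\epsilon)$ with respect to its law under $Q$. This changes the expectation by $O(N\epsilon^2)$ per play. Therefore $V(P)\le\mu_0+G(d_e)+O(\epsilon/N+N\epsilon^2)$.

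The same grouping under $Q$ shows that probes with at most $N$ plays come within $O(\epsilon/N)$ of $G(d_e)$. For these probes, passing from $Q$ to $P$ costs $O(N\epsilon^2)$ per play. This proves (13).

*Lower bound on $I_m$.* Fix $\theta\in(0,1)$, and take $\pi$ for which the infimum in (9) is at least $(1-\theta)/\kappa_m$. Use the probe $\pi^\theta$. Since $\kappa_m\ge1$, we need only consider $P\in\mathcal A_m(\mu_0+\Delta)$ with $D_{\pi^\theta}(P)\le\Delta^2/\sigma^2$.

By (5), (7) and Pinsker's inequality, such a kernel has $\|e\|_\infty=O_\theta(\Delta)$. By (13), $G(d_e)\ge(1-o(1))\Delta$. Then (12) gives
$$I_m(Q,\mu_0+\Delta)\ge\big((1-\theta)^2-o(1)\big)\frac{\Delta^2}{2\sigma^2\kappa_m}.$$

*Upper bound on $I_m$.* Identity (7) also holds for $F$. So for any $\pi$ there is a function $d$ with $G(d)\ge1$ and
$$(1-\theta)F_\pi(d)+\theta F_{\pi_0}(d)\le1/\kappa_m+\theta.$$
Since $F_{\pi_0}(d)\ge\|d\|_2^2/(m+1)$, this $d$ is bounded independently of $\pi$.

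Take $e(w,x)=(1+\theta)\Delta\,d(w)(x-\mu_0)/\sigma^2$. By (13), the resulting kernel lies in $\mathcal A_m(\mu_0+\Delta)$ for small $\Delta$, uniformly in $\pi$. The equality case of (12) gives
$$I_m(Q,\mu_0+\Delta)\le\frac{(1+\theta)^2(1/\kappa_m+\theta)}{1-\theta}\cdot\frac{\Delta^2}{2\sigma^2}+O_\theta(\Delta^3).$$

Let $\Delta\to0$ and then $\theta\to0$. The same argument applies to $m=0$, where $\kappa_0=1$. ∎
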